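# The Exact Matrix Universality Class of First Order Methods in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maleki and Baraniuk conjectured that iterative soft thresholding (IST), FISTA and approximate message passing (AMP) behave on every "well-behaved" iid matrix as they do on a Gaussian matrix. In this paper we determine which distributions are well-behaved. Let the entries be iid copies of $\xi/\sqrt n$, where $\xi$ has mean zero and variance one. The dimensions grow proportionally, the iteration number $t$ is fixed, and the parameters of the algorithms are deterministic. We prove that the mean square error at iteration $t$ converges in probability to its Gaussian value if and only if $x^{8t/(2t+1)}\,\mathbb P(|\xi|>x)\to0$. Its expectation converges to that value if and only if $\mathbb E\xi^{4t}<\infty$. Hence universality in probability at every iteration is equivalent to the finiteness of all moments of order below four, which allows the norm of the matrix to diverge. The sufficiency statements extend to all coordinatewise Lipschitz first order methods. For power tails outside the class, the rescaled error has a stable limit. Finally, for independent centered entries of variance $1/n$, we show that Lindeberg's condition is necessary and sufficient for the universality of all methods with bounded nonlinearities.**

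## I. First order methods for LASSO

### A. The measurement model

Consider the recovery of $x_o\in\mathbb R^N$ from $y=Ax_o+w\in\mathbb R^n$ by means of the problem
$$\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 .$$
Large instances are solved by first order methods, which use $A$ only through products with $A$ and its transpose $A^*$. We ask when the trajectory of such a method depends on the distribution of the entries of $A$.

Throughout, $n/N\to\delta\in(0,\infty)$, and $A,x_o,w$ are independent. The entries of $x_o$ are iid copies of a variable $X$ with $0<\mathbb EX^2<\infty$. The entries of $w$ are iid from a fixed law with finite second moment, and may be zero. The entries of $A$ are independent, with
$$\mathbb EA_{ij}=0,\qquad \mathbb EA_{ij}^2=1/n. \tag{1}$$
We say that $A$ is *generated by $\xi$* if the $\sqrt nA_{ij}$ are iid copies of a variable $\xi$ that does not depend on $N$. In that case we write $\bar F(x)=\mathbb P(|\xi|>x)$.

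### B. IST, FISTA and AMP

Let $\eta(x;\theta)=(|x|-\theta)_+\operatorname{sign}(x)$. Starting from $x^0=x^{-1}=0$ and $z^{-1}=0$, consider
$$\begin{aligned} v^t&=x^t+\beta_t(x^t-x^{t-1}),\\ z^t&=y-Av^t+b_tz^{t-1},\\ x^{t+1}&=\eta(v^t+\alpha_tA^*z^t;\theta_t).\end{aligned}\tag{2}$$
The parameters $\alpha_t>0$, $\beta_t\ge0$, $\theta_t\ge0$ and $b_t$ are deterministic and do not depend on $N$ or on the ensemble.

IST [2] has $\beta_t=b_t=0$ and $\theta_t=\alpha_t\lambda$. FISTA [3] differs from IST by taking $\beta_t=(t-1)_+/(t+2)$. AMP [4] has $\alpha_t=1$ and $\beta_t=0$, and we set $b_t$ and $\theta_t$ to their state evolution values.

### C. General first order methods

We use a class of methods of the kind introduced in [5]. Call $\mathbb R^N$ the column side and $\mathbb R^n$ the row side. The *side vector* $\omega$ is $x_o$ on the column side and $w$ on the row side. A *method of depth $d$* computes
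$$u^k=A_kf^k,\qquad A_k\in\{A,A^*\},\qquad k=1,\dots,d .$$
The input $f^k$ is obtained by applying a fixed Lipschitz function $\phi_k$, coordinatewise, to $\omega$ and to the earlier vectors $u^l$ on its side. The output $g$ is formed in the same way after step $d$, on either side. The method is *tame* if its inputs and output are bounded coordinatewise by $C(1+|\omega|)$. In particular, methods with bounded nonlinearities are tame.

In (2) the first product is $Ax_o$. Therefore $x^t$ and $x^t-x_o$ are outputs of depth $2t$, and $z^t$ is an output of depth $2t+1$.

## II. Drawback of the operator norm approach

For Gaussian $A$, the empirical law of the iterates has a deterministic limit [5], [6]. In particular,
$$\mathrm{MSE}^t:=\|x^t-x_o\|^2/N$$
converges to a constant $m_t$. On the basis of statistical tests, Maleki and Baraniuk [1] conjectured that $\mathbb E\,\mathrm{MSE}^t$ behaves in the same way for all well-behaved iid ensembles satisfying (1). They left the extent of this class open.

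Many sufficient conditions have been found since. Sub-Gaussian entries were treated by Bayati, Lelarge and Montanari [7] for polynomial iterations, and by Chen and Lam [8] and Han [9] for Lipschitz iterations. Golikov and Yang [10] treat smooth nonlinearities when all moments are finite. Further ensembles of bounded operator norm are covered in [11], [12]. The closest work is that of Dwivedi and Kim [13], who prove universality of AMP under a fourth-moment tail condition. For infinite variance, [14] gives replica predictions for minimizers.

The usual proofs for Lipschitz iterations propagate errors through the inequality
$$\|A(f-f')\|\le\|A\|\,\|f-f'\|. \tag{3}$$
This approach stops at the fourth moment. The norm $\|A\|$ has its Gaussian limit only if $x^4\bar F(x)\to0$ [15]. For a power tail of index $p<4$, it is governed by the largest entry and grows like $n^{2/p-1/2}$ [16].

A heuristic suggests that a bounded norm is too much to ask. An isolated entry of size $a$ multiplies one coordinate by about $a^2$ per iteration, so it should change $\mathrm{MSE}^t$ by about $a^{4t}/N$. Entries of size $o(N^{1/(4t)})$ should then be harmless. The difficulty is that the many moderately large entries also create an error, and (3) lets the largest entry amplify all of it.

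We avoid this by restoring the large entries one scale at a time, in increasing order. The error made at each scale is then amplified only by a norm of that scale.

## III. Main contributions

Let $\mu_N$ be the empirical law of the pairs $(\omega_i,g_i)$, and let $\mu$ be its limit for Gaussian $A$.

**Definition III.1.** *A method is universal for an ensemble if $\mu_N\to\mu$ in probability in the Wasserstein distance $W_2$. It is weakly universal if $\mu_N\to\mu$ in probability in the weak topology.*

The relevant conditions on $\xi$ are
$$\lim_{x\to\infty}x^{4d/(d+1)}\,\bar F(x)=0. \tag{$T_d$}$$

**Theorem III.2.** *Let $A$ be generated by $\xi$, and let $d\ge2$. Under $(T_d)$, every method of depth $d$ is universal and every method of depth $d+1$ is weakly universal. If $\mathbb E\xi^{2d}<\infty$, then for depth $d$ the expectation $\mathbb E\|g\|^2/N$ also has its Gaussian limit.*

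Each of the three standard algorithms shows that these conditions cannot be weakened.

**Theorem III.3.** *Let $A$ be generated by $\xi$. Fix any algorithm of the form (2) and any $t\ge1$.*

*(a) $\mathrm{MSE}^t\to m_t$ in probability if and only if $x^{8t/(2t+1)}\bar F(x)\to0$.*

*(b) For $t\ge2$, the empirical law of the entries of $x^t$ converges weakly, in probability, to its limit for Gaussian $A$ if and only if $x^{4-2/t}\bar F(x)\to0$.*

*(c) $\mathbb E\,\mathrm{MSE}^t\to m_t$ if and only if $\mathbb E\xi^{4t}<\infty$. Otherwise $\mathbb E\,\mathrm{MSE}^t=\infty$ for every $N$.*

Part (b) shows that the failure is not confined to a few outlying coordinates. Table I lists the first thresholds.

TABLE I
NECESSARY AND SUFFICIENT CONDITIONS FOR UNIVERSALITY AT ITERATION $t$.

| Quantity | Condition | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| Empirical law of $x^t$ | $x^p\bar F(x)\to0$ | $p=3$ | $10/3$ | $7/2$ |
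| $\mathrm{MSE}^t$ | $x^p\bar F(x)\to0$ | $p=16/5$ | $24/7$ | $32/9$ |
| $\mathbb E\,\mathrm{MSE}^t$ | $\mathbb E\xi^p<\infty$ | $p=8$ | $12$ | $16$ |

Imposing the conditions for every $t$ identifies the class sought in [1].

**Corollary III.4.** *In the setting of Theorem III.3, $\mathbb E\,\mathrm{MSE}^t\to m_t$ for every $t$ if and only if all moments of $\xi$ are finite. Moreover, $\mathrm{MSE}^t\to m_t$ in probability for every $t$ if and only if $\mathbb E|\xi|^p<\infty$ for every $p<4$.*

For example, a tail $\bar F(x)\sim x^{-4}\log x$ gives the Gaussian error at every iteration, although $\|A\|\to\infty$ in probability. A normalized Student distribution with $3.9$ degrees of freedom gives the Gaussian error for exactly 19 iterations. The next theorem describes what happens afterwards. Define
$$c_1=\alpha_0,\qquad c_{k+1}=-\alpha_k(1+\beta_k)c_k ,$$
and note that $c_k\neq0$.

**Theorem III.5.** *Let $A$ be generated by $\xi$, where $\bar F(x)\sim\kappa x^{-p}$, $\kappa>0$ and $2<p\le 8t/(2t+1)$. Put $a_N=(\kappa nN)^{1/p}/\sqrt n$. For any algorithm of the form (2),*
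$$\frac{N(\mathrm{MSE}^t-m_t)}{a_N^{4t}}\ \xrightarrow{\ d\ }\ c_t^2\sum_{k\ge1}\Gamma_k^{-4t/p}X_k^2 .$$
*Here $\Gamma_k$ are the arrival times of a unit Poisson process, and $X_k$ are iid copies of $X$, independent of that process.*

The limit is a positive stable law of index $p/(4t)$. At $p=8t/(2t+1)$ the error stays of order one but remains random as $N\to\infty$. For smaller $p$ it diverges like $N^{8t/p-2t-1}$.

These failures come from the linear growth of the nonlinearities. For tame methods the class is much larger, and it is described by the condition that Pastur used for limiting spectral distributions [17].

**Theorem III.6.** *Let $A$ have independent entries satisfying (1), with laws that may depend on $i$, $j$ and $N$. If*
$$\frac1N\sum_{i,j}\mathbb E\big[A_{ij}^2\,1\{|A_{ij}|>\varepsilon\}\big]\to0\quad\text{for every }\varepsilon>0, \tag{4}$$
*then every tame method, of any fixed depth, is universal. Conversely, if all methods with bounded nonlinearities are universal when $X$ is a uniform random sign, then (4) holds.*

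Condition (4) holds for every generating variable $\xi$. It also holds for sparse symmetric ternary matrices whose expected number of nonzero entries per row diverges, however slowly.

**Corollary III.7.** *Modify (2) by clipping the entries of $z^t$ and $x^{t+1}$ to $[-K,K]$. Under (1) and (4), the resulting $\mathrm{MSE}^t$ converges in probability and in expectation to a constant $m_t^K$ that does not depend on the ensemble. Moreover, $m_t^K\to m_t$ as $K\to\infty$.*

## IV. Proofs of the main results

### A. Matrix norms and Gaussian state evolution

The constants $C,c>0$ do not depend on $N$, and "whp" means with probability tending to one. For $v\in\mathbb R^m$, put $[v]_q=(m^{-1}\sum_i|v_i|^q)^{1/q}$. Let $\Lambda=\sqrt N+\|x_o\|+\|w\|$, so that $\mathbb E\Lambda^2\le CN$. We write $f^k(B)$ and $g(B)$ for the vectors obtained when $B$ replaces $A$ in all products, including the one that forms $y$.

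We use three facts about $n\times N$ matrices.

**(F1)** If $B$ has independent entries bounded by $h$, with variances at most $1/n$, then by [18, Cor. 3.12 and Rem. 3.13],
$$\mathbb P(\|B-\mathbb EB\|>C+x)\le(n+N)e^{-x^2/(Ch^2)}\qquad(x\ge0).$$

**(F2)** Mark the entries independently with probability at most $CN^{-1-\gamma}$, where $\gamma>0$. Let $Q$ be the largest number of marks in a row or column. A union bound gives $\mathbb P(Q\ge k)\le(n+N)(CN^{-\gamma})^k$. Hence $Q\le\lceil2/\gamma\rceil$ whp, and each moment of $Q$ is bounded in $N$. By Schur's test, a matrix supported on the marks has norm at most $Q$ times its largest absolute entry.

**(F3)** The constant matrix with entries $\mathbb E[\xi1\{|\xi|\le r\}]/\sqrt n$ has norm at most $(N\bar F(r))^{1/2}$. This follows from $\mathbb E\xi=0$ and the Cauchy–Schwarz inequality.

The next bound needs only two moments. Related estimates appear in [19].

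**Lemma IV.1.** *If $B$ has independent centered entries with variances at most $1/n$, then*
$$\mathbb E\sup_{[v]_2\le1}[Bv]_1\le C,$$
*and the same holds for $B^*$.*

*Proof:* Let $B_{i\cdot}$ be the rows and $\epsilon_i$ independent random signs. Symmetrization and the contraction principle [20] give
$$\mathbb E\sup_{\|v\|\le1}\|Bv\|_1\le\sup_{\|v\|\le1}\sum_i\mathbb E|\langle B_{i\cdot},v\rangle|+2\,\mathbb E\Big\|\sum_i\epsilon_iB_{i\cdot}\Big\|\le\sqrt n+2\sqrt N .$$
Rescaling gives the claim. The argument for $B^*$ is the same. ■

**Lemma IV.2.** *Suppose $\|B\|,\|B'\|\le L$ and $L\ge1$. For a method of depth $d$, we have $\|f^k(B)\|\le CL^{k-1}\Lambda$, $\|g(B)\|\le CL^d\Lambda$, and*
$$\|g(B')-g(B)\|\le C\sum_{k=1}^dL^{d-k}\,\|(B'_k-B_k)f^k(B)\| .$$

*Proof:* The first two bounds follow by induction from the Lipschitz property. The third follows by iterating
$$\|u^k(B')-u^k(B)\|\le\|(B_k'-B_k)f^k(B)\|+CL\sum_{l<k}\|u^l(B')-u^l(B)\|.\qquad■$$

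A *polynomial method* is defined as in Section I-C, except that each $\phi_k$ is a polynomial in $\arctan\omega$ and the earlier $u^l$. The following form of Gaussian state evolution is a special case of the master theorem of [21]; see also [7]. That theorem applies because $\arctan\omega_i$ can be represented as a bounded measurable function of a Gaussian variable.

**Theorem IV.3.** *[21] Run a polynomial method on Gaussian $A$. There are constants $b_{kl}$ such that the vectors*
$$\hat u^k=u^k-\sum_{l<k:\ A_l=A_k^*}b_{kl}f^l$$
*have the following property. On each side, all joint empirical moments of $(\arctan\omega,\hat u)$ converge in probability to those of $(\arctan\omega_1,Z)$, where $Z$ is a centered Gaussian vector independent of $\omega_1$.*

### B. Matrices with small entries

**Lemma IV.4.** *Let $B$ be independent of $(x_o,w)$, with independent centered entries such that*
$$|B_{ij}|\le\varepsilon_N\to0,\qquad \mathbb EB_{ij}^2\le1/n,\qquad N^{-1}\textstyle\sum_{i,j}\mathbb EB_{ij}^2\to1 .$$
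*Run a method on $B$, and assume that either the method is tame or $\|B\|=O_P(1)$. Then $\mu_N$ converges in $W_2$, in probability, to a deterministic limit that does not depend on the law of $B$.*

*Proof:* The first two steps follow the tree expansion and polynomial approximation of [7], [11], [12].

*Step 1: polynomial methods.* An empirical moment of a polynomial method is a fixed linear combination of terms
$$\frac1m\sum_\varphi\ \prod_{e}B_{\varphi(e)}\prod_{v}(\arctan\omega_{\varphi(v)})^{k_v},\qquad m\in\{n,N\}.$$
Here $e$ and $v$ run over the edges and vertices of a finite bipartite tree, and $\varphi$ assigns row or column indices to its vertices.

Group the maps $\varphi$ according to which vertices they identify. Each group gives a connected multigraph with $V$ vertices and $E$ distinct edges, so $V\le E+1$. Its expected contribution vanishes if some edge has multiplicity one. Otherwise the contribution is $O(N^{V-E-1}\varepsilon_N^{D})$, where $D$ is the total multiplicity minus $2E$.

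Only trees with every edge doubled survive in the limit. The numbers $n\mathbb EB_{ij}^2$ lie in $[0,1]$ and their average tends to one, so each such tree has the same limit as when all variances equal $1/n$. The same count applies to Gaussian entries, whose $k$th moments are $O(n^{-k/2})$.

For the variance, two maps with disjoint images give independent terms. Two maps that share a vertex give a connected multigraph, and these contribute $O(N^{V-E-2})=O(1/N)$. Thus the conclusion of Theorem IV.3 holds for $B$, with the same constants and limits.

The law of $(\arctan\omega_1,Z)$ is determined by its moments, so the empirical laws converge weakly. By the higher moments of $\hat u$ and the law of large numbers for $\omega^2$, the convergence extends to continuous test functions bounded by $C(1+\omega^2+|\hat u|^q)$, for any fixed $q$.

*Step 2: approximation.* Polynomials in $(\arctan\omega_1,Z)$ are dense in $L^2$. The change of variables $u\mapsto\hat u$ is triangular and has a polynomial inverse. Given $\varepsilon>0$, we can therefore choose, one step at a time, a polynomial method with inputs $\tilde f^k$ and products $\tilde u^k$ such that
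$$[\phi_k(\omega,\tilde u)-\tilde f^k]_2\le\varepsilon\quad\text{whp}.$$
The choice does not depend on the law of $B$. We have
$$u^k-\tilde u^k=B_k\big(\phi_k(\omega,u)-\phi_k(\omega,\tilde u)\big)+B_k\big(\phi_k(\omega,\tilde u)-\tilde f^k\big). \tag{5}$$

*Step 3: stability.* Call a quantity negligible if it tends to zero in probability as $N\to\infty$ and then $\varepsilon\to0$. If $\|B\|=O_P(1)$, induction in (5) shows that each $[u^k-\tilde u^k]_2$ is negligible.

Suppose instead that the method is tame. Put $\Delta=\sum_l|u^l-\tilde u^l|$, where the sum is over the arguments of $\phi_k$. Coordinatewise, $|\phi_k(\omega,u)-\phi_k(\omega,\tilde u)|\le C\min(\Delta,1+|\omega|)$. So for every $K$,
$$[\phi_k(\omega,u)-\phi_k(\omega,\tilde u)]_2^2\le CK[\Delta]_1+C\big[(1+|\omega|)1\{1+|\omega|>K\}\big]_2^2 . \tag{6}$$
Thus a tame map turns an error that is negligible in $[\cdot]_1$ into one that is negligible in $[\cdot]_2$. By Lemma IV.1, multiplication by $B_k$ turns the latter into an error that is negligible in $[\cdot]_1$. Induction in (5) shows that each $[u^k-\tilde u^k]_1$ is negligible.

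In both cases, evaluating the output map at $\tilde u$ instead of $u$ makes a negligible change in $[\cdot]_2$. By Step 1, the empirical law obtained from $\tilde u$ converges in $W_2$ to a deterministic $\mu_\varepsilon$. The laws $\mu_\varepsilon$ are therefore Cauchy as $\varepsilon\to0$, and $\mu_N$ converges to their limit. ■

*Proof of Theorem III.6:* Under (4), choose $\varepsilon_N\to0$ so slowly that the left side of (4) at $\varepsilon=\varepsilon_N$ is $o(\varepsilon_N)$. Let $B_{ij}$ be $A_{ij}1\{|A_{ij}|\le\varepsilon_N\}$ minus its mean. Then $B$ satisfies the entry conditions of Lemma IV.4, and $\sum_{i,j}\mathbb E|A_{ij}-B_{ij}|=o(N)$. Write
$$u^k(A)-u^k(B)=(A_k-B_k)f^k(A)+B_k\big(f^k(A)-f^k(B)\big).$$
The first term is $o_P(1)$ in $[\cdot]_1$, because $|f^k(A)|\le C(1+|\omega|)$ and $\omega$ is independent of $A$. Induction with (6) and Lemma IV.1 gives $[g(A)-g(B)]_2=o_P(1)$. The Gaussian ensemble satisfies (4), so the common limit is $\mu$.

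For the converse, let $x_o$ consist of random signs and take $g=\cos(Ax_o)$. For Gaussian $A$, the average of $g$ tends to $e^{-1/(2\delta)}$. Put $\psi(a)=a^2/2-1+\cos a\ge0$. Since $0\le1-\mathbb E\cos A_{ij}\le1/(2n)$,
$$\mathbb Eg_i=\prod_j\mathbb E\cos A_{ij}=\exp\Big(-\frac N{2n}+\sum_j\mathbb E\psi(A_{ij})+O(1/n)\Big).$$
Average over $i$ and apply Jensen's inequality. Universality then forces $N^{-1}\sum_{i,j}\mathbb E\psi(A_{ij})\to0$. This implies (4), since $\psi(a)\ge c_\varepsilon a^2$ for $|a|>\varepsilon$. ■

*Proof of Corollary III.7:* The clipped method with output $x^t-x_o$ is tame, so Theorem III.6 applies. Its error is at most $2K^2+2\|x_o\|^2/N$, which is uniformly integrable.

To compare $m_t^K$ with $m_t$, take $A$ Gaussian. Clipping satisfies $|\mathrm{clip}(a')-a|\le|a'-a|+|a|1\{|a|>K\}$. Since $\|A\|=O_P(1)$, induction bounds the $[\cdot]_2$ distance between the two runs by $O_P(1)$ times the $[\cdot]_2$ norms of the parts of the unclipped $z^k$ and $x^k$ that exceed $K$. By $W_2$ convergence, these vanish as $N\to\infty$ and then $K\to\infty$. ■

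### C. Restoring the large entries

From now on $A$ is generated by $\xi$. Let $B_r$ have iid entries distributed as $\xi/\sqrt n$ conditioned on $|\xi|\le r$, and put $r_0=\sqrt n/\log n$.

Suppose that $\bar F(x)=O(x^{-p})$ for some $p>2$. Then $\bar F(r_0)\le CN^{-1-\gamma}$ for some $\gamma>0$. The matrix $B_{r_0}-\mathbb EB_{r_0}$ satisfies the entry conditions of Lemma IV.4, and by (F1) its norm is at most $C$ whp. By (F3), $\|\mathbb EB_{r_0}\|\to0$. Lemmas IV.2 and IV.4 show that every method run on $B_{r_0}$ has a $W_2$ limit that does not depend on $\xi$.

The following lemma is the main step.

**Lemma IV.5.** *Let $2<p<2d$, and suppose $\bar F(x)\le\kappa_Nx^{-p}$ for $x\ge r_0$, with $\kappa_N$ bounded. Let $R=R_N\ge\sqrt n$. There are a coupling of $B_R$ with $B_{r_0}$ and an event $\mathcal E$ of probability tending to one with the following properties. On $\mathcal E$ we have $\|B_R\|\le CR/\sqrt n$, and for every method of depth $d$,*
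$$\mathbb E\big[1_{\mathcal E}\|g(B_R)-g(B_{r_0})\|\big]\le o(\sqrt N)+C\Big(\frac R{\sqrt n}\Big)^d\big(\kappa_NnNR^{-p}\big)^{1/2}. \tag{7}$$
*Also, if $f$ is a function of $(B_{r_0},x_o,w)$, then $\|(B_R-B_{r_0})f\|=o_P(1)\|f\|$, and likewise for the transposes.*

*Proof:* Put $r_\ell=\min(2^\ell r_0,R)$, stopping when $R$ is reached, and $L_\ell=\max(1,r_\ell/\sqrt n)$. To construct $B_{r_\ell}$ from $B_{r_{\ell-1}}$, mark each entry, independently of everything else, with probability
$$q_\ell=\mathbb P\big(|\xi|>r_{\ell-1}\ \big|\ |\xi|\le r_\ell\big)\le C\kappa_Nr_\ell^{-p}.$$
Replace each marked entry by a fresh copy of $\xi/\sqrt n$ conditioned on $r_{\ell-1}<|\xi|\le r_\ell$. This produces the correct law.

An entry is marked at some level with probability at most $2\bar F(r_0)$. By (F1) and (F2), the event
$$\mathcal E=\{\|B_{r_\ell}\|\le CL_\ell\text{ for all }\ell\}$$
holds whp.

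Let $D_\ell=B_{r_\ell}-B_{r_{\ell-1}}$. Its entries vanish off the new marks and are bounded by $2r_\ell/\sqrt n$. If $f$ is independent of these marks, then
$$\mathbb E\big[\|D_\ell f\|^2\,\big|\,f\big]\le4r_\ell^2\big(q_\ell\|f\|^2+q_\ell^2\|f\|_1^2\big)\le Cr_\ell^2q_\ell\|f\|^2, \tag{8}$$
because $Nq_\ell\le1$. The final bound also holds for $D_\ell^*$.

Apply Lemma IV.2 with $B=B_{r_{\ell-1}}$ and $B'=B_{r_\ell}$. The vector $f^k(B)1\{\|B\|\le CL_\ell\}$ is independent of the new marks and has norm at most $CL_\ell^{k-1}\Lambda$. Hence (8) gives
$$\mathbb E\big[1_{\mathcal E}\|g(B_{r_\ell})-g(B_{r_{\ell-1}})\|\big]\le C\sqrt{N\kappa_N}\,L_\ell^{d-1}r_\ell^{1-p/2}.$$
Since $p>2$, the terms with $r_\ell\le\sqrt n$ sum to $O(\sqrt Nr_0^{1-p/2})=o(\sqrt N)$. The other terms are proportional to $r_\ell^{d-p/2}$. Since $p<2d$, their sum is at most a constant times the last one. This proves (7).

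The final assertion follows from (8) and $\sum_\ell r_\ell\sqrt{q_\ell}\to0$. ■

*Proof of Theorem III.2:* Take $p=4d/(d+1)$, which lies in $(2,2d)$. Put
$$\kappa_N=\sup_{x\ge r_0}x^p\bar F(x),\qquad R=n^{(d+1)/(2d)}.$$
Then $\kappa_N\to0$, $R^p=n^2$ and $(R/\sqrt n)^d=\sqrt n$. The right side of (7) is therefore $o(\sqrt N)$. The laws of $A$ and $B_R$ differ in total variation by at most $nN\bar F(R)\le C\kappa_N\to0$. So a method of depth $d$ has the same $W_2$ limit on $A$ as on $B_{r_0}$. This limit does not depend on $\xi$, and Gaussian $\xi$ satisfies $(T_d)$. Hence the limit is $\mu$.

Next consider depth $d+1$. The vectors $u^1,\dots,u^d$ and $f^{d+1}$ are outputs of depth $d$, so their values on $B_R$ and $B_{r_0}$ differ by $o_P(1)$ in $[\cdot]_2$. Let $f'$ and $f$ be the two values of $f^{d+1}$. Up to transposition, the last products differ by
$$B_R(f'-f)+(B_R-B_{r_0})f .$$
The first term is $o_P(1)$ in $[\cdot]_1$, by Lemma IV.1 for $A$ and the total variation bound. The second is $o_P(1)$ in $[\cdot]_2$, by Lemma IV.5. This proves weak universality.

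Finally, suppose $\mathbb E\xi^{2d}<\infty$, which implies $(T_d)$. By Lemma IV.2,
$$\|g\|^2/N\le C(1+\|A\|)^{2d}\Lambda^2/N .$$
The factor $\Lambda^2/N$ is uniformly integrable and independent of $A$. It remains to show that $\|A\|^{2d}$ is uniformly integrable.

Split the entries of $A$ at the magnitudes $1/\log n$ and $1$. By (F1)–(F3), the norms of the first two parts have bounded moments of every order. For the part $A''$ with entries above $1$,
$$\sum_{i,j}\mathbb E(A''_{ij})^2\le\sum_{i,j}\mathbb E(A''_{ij})^{2d}=nNn^{-d}\,\mathbb E\big[\xi^{2d}1\{|\xi|>\sqrt n\}\big]\to0 .$$
Rosenthal's inequality for nonnegative summands gives $\mathbb E\|A''\|_F^{2d}\to0$, which completes the proof. ■

### D. Necessity of the conditions

We first compute the effect of isolated large entries on (2). Fix $t$, a matrix $B$ and a number $L\ge\max(1,\|B\|)$. From the run on $B$, define
$$Y_{ij}=1+|x_{o,j}|+\sum_{k<t}\big(L^{-2k}|v_j^k|+L^{-2k-1}|z_i^k|\big).$$
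By Lemma IV.2,
$$\frac1{nN}\sum_{i,j}Y_{ij}^2\le C\Lambda^2/N. \tag{9}$$

**Lemma IV.6.** *Let $S$ have at most one nonzero entry in each row and column, each of magnitude at least one. Put $M=\max(L,\|S\|)$ and $H^2=\sum_{i,j}S_{ij}^2Y_{ij}^2$. Let $\Delta$ denote the run on $B+S$ minus the run on $B$. Then for $1\le k\le t$,*
$$\big\|\Delta z^{k-1}-(c_k/\alpha_{k-1})\,S(S^*S)^{k-1}x_o\big\|\le CLM^{2k-3}H, \tag{10}$$
$$\big\|\Delta x^k-c_k(S^*S)^kx_o\big\|\le CLM^{2k-2}H . \tag{11}$$
*The constant depends only on $t$ and the parameters of (2).*

*Proof:* Below, $v^k$ and $z^k$ refer to the run on $B$. The definition of $H$ gives
$$\|Sx_o\|\le H,\qquad\|Sv^k\|\le L^{2k}H,\qquad\|S^*z^k\|\le L^{2k+1}H\qquad(k<t).$$
In particular, (10) and (11) imply $\|\Delta z^{k-1}\|\le CM^{2k-2}H$ and $\|\Delta x^k\|\le CM^{2k-1}H$. We argue by induction. Since $\Delta z^0=Sx_o$, (10) holds for $k=1$.

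Assume (10) at $k$ and both bounds at smaller indices. The argument of $\eta$ that produces $x^k$ changes by
$$\Delta v^{k-1}+\alpha_{k-1}\big(S^*\Delta z^{k-1}+B^*\Delta z^{k-1}+S^*z^{k-1}\big).$$
This equals $c_k(S^*S)^kx_o$ up to an error of norm $CLM^{2k-2}H$. The main term is supported on the nonzero columns of $S$, and there are at most $H^2$ of them. The function $\eta$ is 1-Lipschitz and satisfies
$$|\eta(a+b;\theta)-\eta(a;\theta)-b|\le2\theta\,1\{b\ne0\}. \tag{12}$$
So thresholding adds at most $2\theta_{k-1}H$ to the error, and (11) follows.

For $k<t$ we then have
$$\Delta z^k=-S\Delta v^k-B\Delta v^k+Sx_o-Sv^k+b_k\Delta z^{k-1},$$
where $\Delta v^k=(1+\beta_k)\Delta x^k-\beta_k\Delta x^{k-1}$. This equals $-(1+\beta_k)c_kS(S^*S)^kx_o$ up to an error of norm $CLM^{2k-1}H$, which is (10) at $k+1$. ■

*Proof of Theorem III.3:* Sufficiency follows from Theorem III.2, with $d=2t$ in (a) and (c), and $d=2t-1$ in (b).

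For necessity in (c), let $B$ be $A$ with the entry $(1,1)$ set to zero, and condition on $(B,x_o,w)$. If $x_{o,1}\ne0$, then (11) gives $\|x^t-x_o\|\sim|c_tx_{o,1}|\,|A_{11}|^{2t}$ as $|A_{11}|\to\infty$. If $\mathbb E\xi^{4t}=\infty$, the conditional expectation of $\mathrm{MSE}^t$ is thus infinite on an event of positive probability.

For necessity in (a) and (b), take $d=2t$ and $d=2t-1$ respectively, and put $p=4d/(d+1)$. Suppose that the stated convergence holds but $(T_d)$ fails. Below, $\zeta>0$ is small and the constants do not depend on it.

*Step 1: choice of scale.* We use a device in the manner of Pólya peaks. There are $x_m\to\infty$ with $x_m^p\bar F(x_m)\ge c$. Choose $r=r(m)\le x_m$ at which $x^5\bar F(x)$ attains at least half its supremum over $[0,x_m]$. Then $r^5\bar F(r)\ge cx_m^{5-p}/2$, and therefore
$$r\to\infty,\qquad r^p\bar F(r)\ge c/2,\qquad\bar F(\zeta r)\le2\zeta^{-5}\bar F(r).$$
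Choose $N=N(m)\to\infty$ so that $nN\bar F(r)\to\zeta^6$, and put $a=r/\sqrt n$. We have $a^{2d}/n=(r^p/n^2)^{(d+1)/2}$ and $r^p/n^2\ge c'\zeta^{-6}$. For small $\zeta$ and large $m$, it follows that
$$a^d\ge\sqrt N/\zeta. \tag{13}$$

With probability at least $1-3\zeta$, all entries of $A$ have magnitude at most $\zeta a$. Split them at $h=N^{1/(4d)}$. Chebyshev's inequality gives $\mathbb P(|A_{11}|>h)\le1/(nh^2)$, so (F2) applies to the larger entries. By (F1) and (F3), the smaller entries contribute a norm of $O_P(h\sqrt{\log N})=o_P(a)$. Hence $\|A\|\le L:=C\zeta a$ with probability at least $1-4\zeta$.

*Step 2: planting one entry.* Choose a position $(I,J)$ uniformly at random. Obtain $A'$ from $A$ by replacing that entry with a copy of $\xi/\sqrt n$ conditioned on $|\xi|>r$.

Let $U$ count the entries of magnitude above $a$. The law of $A'$ has density $U/\mathbb EU$ with respect to the law of $A$. The second moment of this density is at most $1+1/\mathbb EU$, which is bounded for fixed $\zeta$. So every event that holds whp for $A$ also holds whp for $A'$. In particular, the assumed convergence holds for both matrices.

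Let $s=A'_{IJ}-A_{IJ}$. By (9), Lemma IV.1, Markov's inequality and $\mathbb P(X\ne0)>0$, the following hold together with probability bounded away from zero:
$$\|A\|\le L,\quad|s|\ge a/2,\quad|x_{o,J}|\ge c,\quad Y_{IJ}\le C,\quad\sup_{\|v\|\le1}\|A^*v\|_1\le C\sqrt N .$$
On this event, apply Lemma IV.6 with $B=A$ and $S=A'-A$. For small $\zeta$ we have $M=|s|$, $H\le C|s|$ and $L\le C\zeta|s|$.

*Step 3: contradiction in (a).* By (11) and (13),
$$\|\Delta x^t\|\ge(c-C\zeta)|s|^{d}\ge c'\sqrt N/\zeta .$$
But whp both runs satisfy $\|x^t-x_o\|^2\le(m_t+1)N$. This is impossible for small $\zeta$.

*Step 4: contradiction in (b).* Outside coordinate $J$, the argument of $\eta$ that produces $x^t$ changes by $\Delta v^{t-1}+\alpha_{t-1}A^*\Delta z^{t-1}$. We have $\|\Delta v^{t-1}\|\le C|s|^{d-1}$. By (10), the change in coordinate $j\neq J$ is therefore
$$c_ts^dx_{o,J}A_{Ij}+e_j,\qquad\text{where }\|e\|_1\le C\zeta|s|^d\sqrt N .$$
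At most $C\sqrt\zeta N$ coordinates have $|e_j|>\sqrt\zeta|s|^d/\sqrt N$. Whp at least $cN$ coordinates have $|A_{Ij}|\ge1/(2\sqrt n)$.

By (12) and (13), for small $\zeta$ the two iterates differ by at least $c'/\zeta$ on at least $cN/2$ coordinates. One of them then has at least $cN/4$ entries of magnitude at least $c'/(2\zeta)$. For small $\zeta$, this contradicts the convergence of both empirical laws to a fixed probability measure. ■

### E. Power tails

*Proof of Theorem III.5:* The assumption on $p$ gives $p<4$ and $N=O(a_N^{4t})$. Fix $\zeta\in(0,1)$ and put $R=\zeta a_N\sqrt n$. Couple $B_{r_0}$ and $B_R$ by Lemma IV.5, with $d=2t$.

Obtain $A$ from $B_R$ by marking entries independently with probability $\bar F(R)$ and replacing them with copies of $\xi/\sqrt n$ conditioned on $|\xi|>R$. Let $S=A-B_R$. For each $x>0$ we have $nN\bar F(xa_N\sqrt n)\to x^{-p}$, so the number of new marks is tight. Whp they lie in distinct rows and columns, and the entries that they replace are $o_P(1)$. The pairs $(|S_{ij}|/a_N,x_{o,j})$ at the marks converge in law to those pairs $(\Gamma_k^{-1/p},X_k)$ with $\Gamma_k^{-1/p}>\zeta$. Hence
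$$a_N^{-4t}\|(S^*S)^tx_o\|^2\ \xrightarrow{\ d\ }\sum_{k:\ \Gamma_k^{-1/p}>\zeta}\Gamma_k^{-4t/p}X_k^2 . \tag{14}$$

Apply Lemma IV.6 with $B=B_R$ and $L=C\zeta a_N$. Conditionally on $(B_R,x_o,w)$,
$$\mathbb ES_{ij}^2\le\frac4n\,\mathbb E\big[\xi^21\{|\xi|>R\}\big]\le CR^{2-p}/n .$$
Together with (9), this gives $H=O_P(\zeta^{1-p/2}a_N)$. Also $M=O_P(a_N)$, and the right side of (7) is $o(\sqrt N)+C\zeta^{2t-p/2}a_N^{2t}$. Combining (7) and (11), we obtain
$$x^t(A)-x_o=\big(x^t(B_{r_0})-x_o\big)+c_t(S^*S)^tx_o+e,\qquad\|e\|=O_P\big(\zeta^{2-p/2}a_N^{2t}\big).$$
As $N\to\infty$, the constants in these $O_P$ bounds do not depend on $\zeta$.

The first vector on the right has squared norm $Nm_t+o_P(N)$. It is independent of the new marks, so its entries in the marked columns are $O_P(1)$. Its inner product with the second vector is therefore $o_P(a_N^{4t})$.

Expand the squared norm, use (14), and let $\zeta\to0$. The remainder vanishes because $p<4$. The limiting series converges almost surely because $4t/p>1$ and $\mathbb EX^2<\infty$. ■

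## V. Conclusion

We determined the universality class of IST, FISTA and AMP at each fixed iteration, for iid entries from a fixed distribution with mean zero and variance one. Each additional matrix product raises the required tail exponent along the sequence $4d/(d+1)$. For power tails beyond the threshold, a few entries dominate the excess error and produce a stable limit. Clipping restores universality under Lindeberg's condition alone.

Our results concern deterministic parameters. They do not cover an Onsager coefficient, threshold or step size computed from the data, or a number of iterations that grows with $N$.
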